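# The Optimal Number of Sparsity-Constrained Group Tests for Arbitrarily Correlated Infections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adaptive group testing of $n$ individuals with correlated infections, when a test may pool at most $\rho$ of them. Suppose that $2^H$ infected sets are plausible. Let $\Phi(H,N)$ equal $H$ if $N\le H/2$, and otherwise the root $T$ of $T\,h(N/T)=H$, where $h$ is the binary entropy. For sparse infections and every correlation structure, we show that certifying the infected set takes asymptotically $\Phi(H,n/\rho)$ tests. The same threshold holds for vanishing error probability if the prior contains a growing number of sporadic cases. When the model allows individuals to go untested, $n$ is replaced by the optimal number of individual tests. The formula then remains exact for independent families with arbitrary internal correlations, and it holds within a factor $\log_2 3$, up to additive terms, for every prior. As an application, we find sharp thresholds at every pool size for the community model of Jain, Cardone and Mohajer.

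## I. Introduction

In group testing (GT), which goes back to Dorfman [2], a test reports whether a pool of samples contains an infected one. If $2^H$ infected sets are equally likely, the counting bound says that about $H$ tests are needed. For sparse infections, adaptive schemes come close to this number [3].

Two features of real screening pull in opposite directions. Infections cluster in households and along contact networks, which lowers $H$ [4]–[7]. On the other hand, an assay accepts at most $\rho$ samples, and this *sparsity constraint* raises the number of tests [8]–[10]. Jain, Cardone and Mohajer [1] combined the two features and gave an order-wise upper bound for a population of equal families. Their work raises a general question: how many tests does a given correlation structure require at a given pool size?

We answer this question for adaptive schemes, including the leading constant. The answer is the function

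$$
\Phi(H,N)=\begin{cases}H & \text{if } N\le H/2,\\ \text{the root } T\in[N,2N] \text{ of } T\,h(N/T)=H & \text{otherwise.}\end{cases}\tag{1}
$$

- For **every** collection of $2^H$ plausible sets, certifying the infected set takes $(1+o(1))\Phi(H,n/\rho)$ tests, provided that the number of infections and $\log n$ are of smaller order (Theorem 1). Only the size of the collection matters. With a few sporadic cases, allowing errors does not help (Corollary 1).
- For schemes that trust the model, the role of $n$ is played by the optimal number of individual tests (Theorem 2).
- For the model of [1], we obtain explicit thresholds with strong converses (Theorem 3).

The usual approach first screens the population with full pools, which are almost always negative and carry little information. It then searches the positive pools with informative tests that are almost empty. Our scheme makes each test do both jobs, and tilts the search towards negative results. The main obstacle is that, under arbitrary correlations, the search could be idle until the screening is nearly over. We prove that a random screening order prevents this.

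**Table I. Main symbols.**

| Symbol | Meaning |
|---|---|
| $n$, $X$ | Population size, infected set |
| $\rho$ | Largest allowed pool size |
| $\mathcal E$ | Collection of plausible infected sets |
| $T$, $T^-$ | Number of tests, number of negative tests |
| $F$, $M$ | Number of families, (largest) family size |
| $k_f$, $k_m$ | Number of infected families, (largest) number of infections in a family |

**Notation.** Logarithms are binary, $h$ is the binary entropy, $[n]=\{1,\dots,n\}$, and $a_+=\max\{a,0\}$. "W.h.p." means with probability tending to one. A negative result is written as $0$.

## II. System Model

An unknown set $X\subseteq[n]$ is infected, where $n\ge2$. A test on a pool $S$ with $|S|\le\rho$ is positive if and only if $S\cap X\neq\varnothing$. Schemes are adaptive and may use a random seed independent of $X$.

A scheme is *certifying* if its output is correct for every seed and every infected set $x\subseteq[n]$. Such a scheme uses the model only to save tests. For a prior with full support, this is the usual zero-error requirement.

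Along a sequence of instances, $\tau$ is a *sharp threshold* if two conditions hold. First, some scheme gives the correct answer within $(1+o(1))\tau$ tests w.h.p. Second, for each fixed $\eta>0$, every scheme does so within $(1-\eta)\tau$ tests with probability $o(1)$. It suffices to prove the first condition with $(1+\eta)\tau$ for every fixed $\eta$.

The *symmetric community model* [1], [4] has $F$ families of $M$ members. A uniformly random set $\mathcal D$ of $k_f$ families is infected. Each of them independently has a uniformly random set of $k_m\ge1$ infected members.

## III. Preliminaries and Related Results

### A. Sparsity-Constrained GT

For a uniformly random set of $k$ infections, the adaptive schemes of [9], [10] use at most $n/\rho+k\log\rho+O(k)$ tests. The corresponding lower bounds are asymptotically $n/\rho$ and $\log\binom nk$. These results leave a gap when the two lower bounds have the same order.

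For one infected individual with an arbitrary prior, Bruno and Vaccaro [11] showed that screening followed by searching is within one test of optimal. They also bounded the optimum in terms of the entropy and the guessing cost. Theorem 2(i) extends bounds of this type to any number of infections.

### B. Community-Based and Correlated GT

Without a sparsity constraint, $O(\log|\mathcal E|+K^2)$ adaptive tests suffice for any collection $\mathcal E$ of sets of size at most $K$ [6]. For a prior of entropy $H$ with at most $K$ infections, $O(H+K)$ tests suffice on average [7]. With the constraint, the first stage of [1] finds $\mathcal D$ non-adaptively with

$$
O\left(\max\left\{\frac{FM}{\rho k_m},\,k_f\right\}\log n\right)\tag{2}
$$

tests, by pooling representatives of the families.

### C. Counting Negative Tests

Let $\psi(a,b)=(a+b)\,h\big(a/(a+b)\big)$, with $\psi(0,0)=0$. Since $h$ decreases on $[1/2,1]$, definition (1) is equivalent to

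$$
\Phi(H,N)=\min\{a+b:\ a,b\ge0,\ a\ge N,\ \psi(a,b)\ge H\}.\tag{3}
$$

This form also covers negative arguments. For positive integers $u,w$, put

$$
R=\binom{u+w}{w},\qquad \alpha=\frac{u}{\log R},\qquad \beta=\frac{w}{\log R}.
$$

**Proposition 1.**

(i) $\Phi$ is nondecreasing, convex, positively homogeneous, and 1-Lipschitz in each argument. For $H,N\ge0$,
$$\max\{H,N\}\le\Phi(H,N)\le H+N\le \Phi(H,N)\log 3.$$

(ii) If a random word from a binary prefix-free code has entropy $H$ and on average $N$ zeros, then its mean length is at least $\Phi(H,N)$.

(iii) Suppose that a scheme must output a function $W$ of $X$. Let $\mathcal W$ be a set of values of $W$, each of probability at most $2^{-H}$. Then, for all $N$ and all $\gamma\ge0$,
$$
\mathbb P\big[\text{correct},\ W\in\mathcal W,\ T^-\ge N,\ T<\Phi(H,N)-\gamma\big]\le2^{-\gamma}.
$$

(iv) For each $\varepsilon>0$ there is a finite set of pairs $(u,w)$ such that, for all $H,N\ge0$, one of them satisfies
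$$
\beta H+\max\{\alpha H,N\}\le(1+\varepsilon)\Phi(H,N).\tag{4}
$$

*Proof.* See Appendix A. ∎

The use of entropy to limit searches with small sets goes back to Katona [12].

## IV. The Proposed GT Scheme

### A. Certifying the Infected Set

Let $\mathcal E$ be any nonempty collection of subsets of $[n]$, and let $H=\log|\mathcal E|$. Fix an integer $\ell\ge5$ and put $\varepsilon=1/\ell$.

If $\rho<\ell$, we test $\lceil n/\rho\rceil$ disjoint pools and retest the members of the positive ones individually. Otherwise, let
$$\rho_1=\lfloor\varepsilon\rho\rfloor\ge\varepsilon\rho/2,\qquad \rho_2=\rho-\rho_1\ge(1-\varepsilon)\rho,$$
and choose $(u,w)$ by (4) with $N=n/\rho$. The scheme merges a *large stream* of pools of size at most $\rho_2$ with a *small stream* of tests of size at most $\rho_1$.

**The tilted search:** This subroutine finds the position $J\in[b+1]$ of the first infected individual in a list of length $b$, where $J=b+1$ means that there is none. It is given a law $q$ on $[b+1]$ with $q(J)>0$. As in the Gilbert–Moore code [13], each $j$ with $q(j)>0$ is assigned the point
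$$z_j=q(1)+\dots+q(j-1)+q(j)/2 .$$
A question "is $z_J<\theta$?" is either trivial or answered by testing a prefix of the list, where positive means yes.

Start with the interval $[0,1)$. A *step* cuts the current interval into $R$ equal half-open cells and finds the cell containing $z_J$. It uses the standard search with a budget of positive answers (cf. [14]). With budget $(u,w)$, ask whether $z_J$ lies in the first $\binom{u+w-1}{w-1}$ remaining cells. Continue with budget $(u,w-1)$ after a yes and $(u-1,w)$ after a no. By Pascal's rule, one cell remains when either entry reaches zero. Steps are repeated until the interval contains a single point $z_j$. □

**The large stream:** Order the population uniformly at random. Cut it into consecutive *districts* $V_1,\dots,V_\ell$, where $V_g$ ends at position $\lfloor gn/\ell\rfloor$. Cut each $V_g$ into $\lceil|V_g|/\rho_2\rceil$ consecutive pools of size at most $\rho_2$. The large stream lists these pools in order. □

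**The small stream:** This stream decodes $V_g$ once the results of all its large pools are known and the earlier districts are decoded. It cuts each positive large pool into at most $2\ell$ consecutive pieces of size at most $\rho_1$. It goes through the pieces in order, and finds the infected members of each by repeated tilted searches. Each search takes its law from a reference law $q_g$ on subsets of $V_g$, conditioned on the statuses of all preceding members of $V_g$.

To define $q_g$, take the collections $\mathcal E=\mathcal E_0\supseteq\dots\supseteq\mathcal E_d$, with $d\le n$, from Proposition 4 below. For each $i$, consider the members of $\mathcal E_i$ that agree with the infected set on $V_1,\dots,V_{g-1}$. If there are any, take the law of the restriction to $V_g$ of a uniformly chosen one. Let $q_g$ be the equal-weight average of these laws and the uniform law on all subsets of $V_g$. □

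**Merging the streams:** If only one stream has a test available, that test is performed alone. If both do, we run an *episode* on the next large pool $B$:

1. Perform the next small tests, each with $B$ added. Stop when a result is negative, or $\ell$ tests have been made, or the small stream cannot continue.
2. If the last result was negative, then $B$ is healthy. Otherwise, test $B$ alone.
3. If $B$ is healthy, the results of step 1 are the true results of the small tests, and we keep them. Otherwise, we discard them and return the small stream to its state before the episode. □

Every pool has size at most $\rho$. Every episode settles one large pool, only true results are kept, and each $q_g$ has full support. The scheme therefore terminates and is certifying.

**Theorem 1.** *For each $\eta>0$ there is a constant $C_\eta$ such that the following holds for all $n$, $\rho$ and $\mathcal E$, with $H=\log|\mathcal E|$.*

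*(i) For a suitable $\ell=\ell(\eta)$ and every infected set $x\in\mathcal E$, the scheme above satisfies*
$$
\mathbb E\Big[\big(T-(1+\eta)\Phi(H,n/\rho)\big)_+\Big]\le C_\eta\,(|x|+\log n).
$$

*(ii) If all sets in $\mathcal E$ have size at most $K$ and $X$ is uniform on $\mathcal E$, then every certifying scheme satisfies*
$$
\mathbb P\big[T<\Phi(H,n/\rho)-K-\gamma\big]\le2^{-\gamma}\qquad\text{for all }\gamma\ge0.
$$

*Proof.* See Section VI. ∎

**Remark 1.** A term of order $|x|$ is unavoidable, because a certifying scheme must place each infected individual in a test with no other infection. When this term is not negligible, the problem includes linear-regime GT [3], whose optimal constant we do not determine. Our schemes are fully adaptive, and for general $\mathcal E$ we make no claim about running time.

### B. Leaving Individuals Untested

A scheme that trusts its prior can skip individuals, as the representatives in [1] illustrate. The next theorem measures the resulting gain.

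Let the population consist of $F$ independent families with arbitrary laws $P_1,\dots,P_F$. The case $F=1$ covers every prior. Let $H$ be the entropy of $X$, and put
$$K=\mathbb E|X|,\qquad \sigma=\log F+\max_f\log|\operatorname{supp}P_f| .$$
For $\delta\in[0,1]$, let $T_\delta(\rho)$ be the infimum of $\mathbb E[T]$ over schemes whose output is wrong in at most $\delta$ families on average. Then $Q=T_\delta(1)$ is the optimal cost of individual testing.

**Theorem 2.** *(i) It always holds that*
$$
\Phi(H,Q/\rho)-K-\delta\sigma-2\ \le\ T_\delta(\rho)\ \le\ H+Q/\rho+3K+1 .
$$
*(ii) Suppose that each family has at most $M$ members and at most $k_m\ge 1$ infections. If $K+\sigma+k_m+M/\rho=o(\Phi(H,Q/\rho))$, then*
$$T_\delta(\rho)=(1+o(1))\,\Phi(H,Q/\rho).$$

*Proof.* See Appendix D. ∎

In the symmetric community model, $j$ representatives of an infected family are all healthy with probability $\varphi(j)=\binom{M-j}{k_m}/\binom{M}{k_m}$. Define
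$$r=\min\{j:\varphi(j)\le1/k_f\}.$$

**Theorem 3.** *In the symmetric community model, let $k_f,M\to\infty$, with $k_f=o(F)$ and $k_m\le cM$ for a constant $c<1$. Let $\rho$ be arbitrary.*

*(i) Identifying the infected families has the sharp threshold*
$$\Phi\left(\log\binom F{k_f},\ \frac{rF}{\rho}\right).$$
*(ii) If $k_m=o(M)$, identifying all infected members has the sharp threshold*
$$\Phi\left(\log\binom F{k_f}+k_f\log\binom M{k_m},\ \frac{rF+k_fM}{\rho}\right).$$

*Proof.* See Appendix E. ∎

## V. Analysis and Comparison

Theorem 1 applies to every sparse prior whose self-information concentrates. We say that a prior has *sporadic cases* if $X=X'\cup S$, where $X'$ is arbitrary, $S$ is independent of $X'$ and contains each individual independently with probability $p$, and $np\to\infty$.

**Corollary 1.** *Consider a sequence of priors $P$ and numbers $H\ge0$, and let $\tau=\Phi(H,n/\rho)$. Suppose that*
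$$\frac{\left|\log\frac1{P(X)}-H\right|+|X|+\log n}{\tau}\to0\quad\text{in probability.}$$
*Then $\tau$ is a sharp threshold among certifying schemes. If the prior has sporadic cases, it is a sharp threshold among all schemes.*

*Proof.* See Appendix C. ∎

**• The price of the constraint.** In Corollary 1, the counting bound is asymptotically attainable if and only if $\rho\ge(2-o(1))\,n/H$. For $k$ uncorrelated infections this pool size is about $2n/(k\log(n/k))$. It is smaller by a logarithmic factor than the size $\Theta(n/k)$ used in standard designs.

**• Screening followed by searching.** Let $\mathcal E$ consist of all $k$-subsets, with $k\to\infty$, $k=o(n)$ and $n/\rho=\Theta(H)$. The guarantee of [9], [10] is asymptotically $H+n/\rho$, which exceeds the optimum by a factor of up to $\log3\approx1.58$. The lower bound $\max\{H,n/\rho\}$ is also loose. At $n/\rho=H$ these bounds are $2H$ and $H$, while the threshold is about $1.29H$.

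**• The community-based scheme.** The main regime of [1] has $k_m=\Theta(M)$ and $M\gg\log n$. If $k_m/M\to\theta\in(0,1)$, the threshold in Theorem 3(i) is asymptotic to
$$
\Phi\left(k_f\log\frac F{k_f},\ \frac{F\log k_f}{\rho\log\frac1{1-\theta}}\right).
$$
This is the exact adaptive counterpart of (2), and it bounds every non-adaptive design from below.

**• Dependence between families.** The factor $\log 3$ in Theorem 2(i) cannot be removed. Let exactly one of $L$ key individuals be infected, chosen uniformly. Each key owns $k$ blocks of $\rho$ further individuals. Each block of the infected key independently contains one uniformly placed infection, and everyone else is healthy. Take $\delta=0$, so that $H=\log L+k\log\rho$ and $Q\le L/2+k\rho+1$.

Fix a deterministic zero-error scheme. Let $S$ be the time of its first positive result, or its stopping time if there is none. Nobody is infected with probability above $1/L$, so $\mathbb P[S\le t]\le t\rho/L+2^{-H}$. Hence $\mathbb ES\ge L/(2\rho)-1$, and likewise $Q\ge L/2-1$.

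The first $S$ results have entropy at most $\log\mathbb ES+3$. Therefore $\mathbb ET\ge\mathbb ES+H-\log\mathbb ES-3$. Now take $L=2\rho\lceil ak\log\rho\rceil$ for any constant $a>0$, and let $k,\rho\to\infty$. Then $Q/\rho\sim aH$ and $T_0(\rho)\sim H+Q/\rho$.

## VI. Proof of Theorem 1

The proof rests on three propositions, all proved in Appendix B.

**Proposition 2.** *A tilted search takes at most $\log(1/q(J))/\log R+2$ steps. It therefore makes at most $\alpha\log(1/q(J))+2u$ negative tests and at most $\beta\log(1/q(J))+2w$ positive tests.*

Call a test of the merged scheme *useful* if it is negative and is not the separate test of $B$ in step 2 of an episode. A useful test settles the next test of every stream that has one available.

**Proposition 3.** *Let $A^+$ and $B^+$ be the numbers of tests with a positive true result in the small and large streams. Suppose that the small stream runs out of available tests at most $s$ times, not counting discarded episodes. If $U$ tests are useful, then*
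$$T\le(1+\varepsilon)A^++U+(\ell+1)B^++s .$$

The last proposition says that, in a random order, information arrives at least as fast as the screening advances. Its version for averages is Han's inequality [15]. We need a deviation bound that holds for every infected set.

**Proposition 4.** *There are collections $\mathcal E=\mathcal E_0\supseteq\dots\supseteq\mathcal E_d$, with $d\le H$, such that every $x\in\mathcal E$ lies in some $\mathcal E_i$ with the following property. Let $2^{Z_g}$ be the number of members of $\mathcal E_i$ that agree with $x$ on $V_1,\dots,V_g$, and let*
$$Y=\max_{0\le g<\ell}\big(Z_g-(1-g\varepsilon)H-2\big)_+ .$$
*Then $\mathbb E[Y^2]\le2\ell H\log n$, where the expectation is over the random order.*

**Achievability.** Fix $x\in\mathcal E$ and put $\Lambda=|x|+\log n$. Implied constants depend only on $\ell$. If $\rho<\ell$, then $T\le n/\rho+1+\ell|x|$ and the claim holds. Assume that $\rho\ge\ell$, and take $Z_g$ and $Y$ from Proposition 4.

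The law $q_g$ averages at most $n+2$ laws. One of them gives $x\cap V_g$ probability $2^{Z_g-Z_{g-1}}$, so
$$
\log\frac1{q_g(x\cap V_g)}\le Z_{g-1}-Z_g+\log(n+2).\tag{5}
$$
Expand $q_g(x\cap V_g)$ by the chain rule along the order of $V_g$. The values $q(J)$ of the searches in $V_g$ are products of disjoint sets of the resulting factors. Hence the sum of their $\log(1/q(J))$ is at most the left side of (5).

There are at most $(2\ell+1)|x|$ searches in total. Let $A_j^-$ be the number of negative small tests in $V_j$. Proposition 2 and (5) give
$$
A^+\le\beta H+O(\Lambda),\qquad \sum_{j\ge g}A_j^-\le\alpha Z_{g-1}+O(\Lambda)\quad\text{for all }g.\tag{6}
$$

To bound $U$, consider the last time that a large pool is tested outside an episode. Such a time exists, because the first test is of this kind. Let that pool lie in $V_g$. No small test is available at that time, so $V_1,\dots,V_{g-1}$ are already decoded.

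Every useful test up to that time settles a different large pool of $V_1,\dots,V_g$. Every later useful test settles a negative small test of $V_g,\dots,V_\ell$. With $N'=n/\rho_2$, we obtain
$$
\begin{aligned}
U&\le g\varepsilon N'+\ell+\sum_{j\ge g}A_j^-\\
&\overset{(a)}{\le} g\varepsilon N'+\big(1-(g-1)\varepsilon\big)\alpha H+\alpha Y+O(\Lambda)\\
&\overset{(b)}{\le}(1+\varepsilon)\max\{\alpha H,N'\}+\alpha Y+O(\Lambda).
\end{aligned}
$$
Here (a) uses (6) and the definition of $Y$, and (b) bounds a convex combination by its larger term.

We have $B^+\le|x|$. Also $s\le\ell$, since the small stream runs out only at the end of a district. Proposition 3 and (4) now yield
$$
T\le\frac{(1+\varepsilon)^2}{1-\varepsilon}\,\Phi(H,n/\rho)+\alpha Y+O(\Lambda).
$$
The leading factor is at most $1+4\varepsilon$. If $H=0$, then $Y=0$. Otherwise
$$\alpha Y\le\varepsilon H+\frac{\alpha^2Y^2}{4\varepsilon H},$$
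and the last term has mean $O(\log n)$ by Proposition 4. Since $H\le\Phi(H,n/\rho)$, choosing $5\varepsilon\le\eta$ proves (i).

**Converse.** If a healthy individual $v$ lies in no negative pool, then $x$ and $x\cup\{v\}$ produce the same results. A certifying scheme therefore has $T^-\ge(n-K)/\rho$. Part (ii) follows from Proposition 1(iii) and the Lipschitz property of $\Phi$. ∎

## Appendix A. Proof of Proposition 1

(i) The function $\psi$ is nonnegative, concave and homogeneous, and hence nondecreasing. By (3), $\Phi$ is nondecreasing, convex and homogeneous, and hence subadditive. Since $\Phi(H,0)=H$ and $\Phi(0,N)=N$, the Lipschitz property and the first two inequalities follow. The third follows from Gibbs' inequality:
$$a+\psi(a,b)\le a+a\log\tfrac32+b\log3=(a+b)\log3 .$$

(ii) Let $b$ be the mean number of ones. If $N=0$ or $b=0$, the word is deterministic and the claim is clear. Otherwise, put $\theta=N/(N+b)$. The weights $\theta^{\#\text{zeros}}(1-\theta)^{\#\text{ones}}$ sum to at most one over a prefix-free code. Gibbs' inequality gives $H\le\psi(N,b)$, and (3) applies.

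(iii) Fix the seed. The complete result words then form a prefix-free code. Consider the words with at least $N$ zeros and length below $\Phi(H,N)-\gamma$. If there were at least $2^{H-\gamma}$ of them, (ii) would make their average length at least $\Phi(H-\gamma,N)\ge\Phi(H,N)-\gamma$, which is impossible. Each word leads to one output, so the probability in question is at most $2^{H-\gamma}2^{-H}$.

(iv) By homogeneity, assume that $H+N=1$. Increase a minimizer in (3) slightly to positive rationals $(a,b)$ with $a+b<(1+\varepsilon)\Phi(H,N)$. Take $(u,w)=(La,Lb)$, where $L\to\infty$ through values that make both entries integers. By Stirling's formula, $\log R\sim L\psi(a,b)$. Thus $\alpha H$ and $\beta H$ have limits at most $a$ and $b$.

For large $L$, inequality (4) is therefore strict. By continuity, the same pair works in a neighborhood of $(H,N)$. Finitely many such neighborhoods cover the segment $H+N=1$. ∎

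## Appendix B. Proofs of Propositions 2–4

### A. Proof of Proposition 2

Every other point $z_j$ is at distance at least $q(J)/2$ from $z_J$. The search therefore ends within $\lceil\log(2/q(J))/\log R\rceil$ steps, and $R\ge2$. Each step has at most $u$ negative and $w$ positive results. ∎

### B. Proof of Proposition 3

Each infected large pool takes part in at most $\ell+1$ tests. Among the remaining tests, the positive ones are true positive small tests, and there are $A^+$ of them.

A negative test that is not useful closes an episode with a healthy $B$. Either that episode contained $\ell$ true positives, or the small stream ran out. There are at most $A^+/\ell+s$ such tests. ∎

### C. Proof of Proposition 4

Let $\mathcal E'\subseteq\mathcal E$ be nonempty, and let $X$ be uniform on $\mathcal E'$. Reveal the random order and the corresponding statuses one at a time. Let $\mathcal F_t$ be the history after $t$ steps, and let $2^{\zeta_t}$ be the number of members of $\mathcal E'$ consistent with it. Put $\Delta_t=\zeta_{t-1}-\zeta_t\ge0$.

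Given $\mathcal F_{t-1}$, the set $X$ is uniform on the consistent sets. Let $p_v$ be the conditional probability that an unrevealed individual $v$ is infected. Subadditivity of entropy gives
$$
\mathbb E[\Delta_t\mid\mathcal F_{t-1}]=\frac{\sum_v h(p_v)}{n-t+1}\ge\frac{\zeta_{t-1}}{n-t+1}.
$$

Let $\Delta'_t=\min\{\Delta_t,\log n\}$. For each $v$, at most one of the two statuses has probability $p<1/n$. Truncation thus lowers the conditional mean by at most $\sup_{p<1/n}p\log\frac1{np}\le\frac1n$.

Define the martingale differences $\xi_t=\mathbb E[\Delta'_t\mid\mathcal F_{t-1}]-\Delta'_t$. They satisfy
$$\sum_t\mathbb E[\xi_t^2]\le\log n\sum_t\mathbb E[\Delta_t]\le H\log n,$$
and
$$
\zeta_t\le\zeta_{t-1}-\Delta_t'\le\frac{n-t}{n-t+1}\,\zeta_{t-1}+\frac1n+\xi_t .
$$
Iterating this inequality gives, for $t<n$,
$$
\zeta_t\le\Big(1-\frac tn\Big)H+1+\sum_{j\le t}\frac{n-t}{n-j}\,\xi_j .
$$
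The last sum has second moment at most $H\log n$. At $t=\lfloor g\varepsilon n\rfloor$, the first two terms total at most $(1-g\varepsilon)H+2$, because $H\le n$. Summing over $g$ shows that $\mathbb E[Y^2]$, computed with $\mathcal E'$ and averaged over $x\in\mathcal E'$, is at most $\ell H\log n$.

Now let $\mathcal E_{i+1}$ consist of those $x\in\mathcal E_i$ for which $\mathbb E[Y^2]$, computed with $\mathcal E_i$, exceeds $2\ell H\log n$. Markov's inequality gives $|\mathcal E_{i+1}|\le|\mathcal E_i|/2$. The last nonempty collection therefore has index $d\le H$. For each $x$, use the last collection that contains it. ∎

## Appendix C. Proof of Corollary 1

Choose $\Delta=o(\tau)$ such that w.h.p. $X$ lies in
$$\mathcal E=\Big\{x:\ \big|\log\tfrac1{P(x)}-H\big|\le\Delta,\ |x|\le\Delta\Big\}.$$
Since $\log|\mathcal E|\le H+\Delta$, Theorem 1(i) and Markov's inequality give achievability.

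For the converse, fix the seed. Let $\mathcal U(x)$ be the set of healthy individuals that lie in no negative pool when $x$ is infected. We claim that, for each fixed $\varepsilon>0$,
$$\mathbb P\big[\text{correct},\ |\mathcal U(X)|\ge\varepsilon n\big]\to0 .$$
For a certifying scheme, $\mathcal U(x)$ is empty.

For a prior with sporadic cases, condition on $X'$ and consider the sets $x\supseteq X'$ on which the scheme is correct. On the event $\Omega_x=\{x\subseteq X\subseteq x\cup\mathcal U(x)\}$ the output is $x$, so these events are disjoint. Moreover, $\mathbb P[X=x]=(1-p)^{|\mathcal U(x)|}\,\mathbb P[\Omega_x]$. The probability in the claim is thus at most $(1-p)^{\varepsilon n}\to0$.

Outside an event of probability $o(1)$, a correct run therefore has $T^-\ge((1-\varepsilon)n-\Delta)/\rho$. Apply Proposition 1(iii) with $\mathcal W=\mathcal E$, with $H-\Delta$ in place of $H$, and with $\gamma=\varepsilon\tau$. ∎

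## Appendix D. Proof of Theorem 2

We call an individual test a *probe*. We may assume that nobody is probed twice.

### A. From Pools to Probes

Any scheme can be simulated by probes. If a pool contains a known infection, answer positive. Otherwise, probe its unknown members until an infection appears or none remain. A positive pool that needs probes reveals a new infection, so
$$
\text{number of probes}\le\rho\,(T^-+|X|).\tag{7}
$$
Hence $\mathbb E[T^-]\ge Q/\rho-K$.

Suppose that the output in family $f$ is wrong with probability $\delta_f$. By Fano's inequality, the entropy of $X$ given the output is at most
$$\sum_f\delta_f\log\frac{e\,|\operatorname{supp}P_f|}{\delta_f}\le\delta\sigma+2 .$$
So the result word has entropy at least $H-\delta\sigma-2$ given the seed. Apply Proposition 1(ii) for each seed and average, using the convexity of $\Phi$. This gives the lower bound in (i).

### B. From Probes to Pools

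Take a deterministic probing scheme that makes $Q(x)$ probes on $x$, and a reference law $P$ with $P(x)>0$. We follow its all-negative path, a standard device for decision trees (see, e.g., [16]). Repeat the following pass:

1. List the individuals that the scheme would probe next if all further results were negative.
2. Test consecutive large pools of size $\rho_2$ from this list until one is positive. If none is, the simulation ends.
3. Test consecutive pieces of size $\rho_1$ of the positive pool until one is positive.
4. Find the first infection in that piece by a tilted search, with $q$ given by $P$ conditioned on all results so far. Advance the probing scheme past that individual.

There are at most $|x|+1$ passes. Hence there are at most $Q(x)/\rho_2+|x|+1$ large tests, and at most $|x|$ of them are positive. There are at most $|x|$ searches. By the chain rule, their values of $\log(1/q(J))$ sum to at most $\log(1/P(x))$.

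For the upper bound in (i), take $\rho_1=\rho_2=\rho$, omit step 3, and use $u=w=1$, so that a search step is at most one test. Then
$$T\le\log\frac1{P(x)}+\frac{Q(x)}{\rho}+3|x|+1 .$$
Average over $x$ and over the seed of the probing scheme, and take the infimum over probing schemes.

### C. Many Districts in Parallel

Consider $G$ disjoint districts, each with a deterministic probing scheme and a reference law. Let $x_g$ be the infected set in district $g$. Let $2^{-I_g}>0$ be its reference probability and $Q_g$ its number of probes. The *workload* of the district is $I_g+Q_g/\rho+|x_g|+1$.

**Proposition 5.** *For each $\eta>0$ there is a constant $C$ with the following property. Given $H,Q\ge0$ and $\lambda\ge1$, some scheme with pool size $\rho$ reproduces all $G$ outputs and always uses at most $C$ times the total workload. If $\sum I_g\le H$, $\sum Q_g\le Q$, and every workload is at most $\lambda$, then*
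$$\mathbb E[T]\le(1+\eta)\Phi(H,Q/\rho)+C(|x|+G+\lambda).$$

*Proof.* Take $\ell,\varepsilon,\rho_1,\rho_2$ as in Section IV, and choose $(u,w)$ by (4) with $N=Q/\rho$. If $\rho<\ell$, run the passes with large pools of size $\rho$, and replace steps 3 and 4 by probes. This costs at most $\sum Q_g/\rho+\ell|x|+G$.

Otherwise, we use random delays, as in packet routing [17]. Each district runs the passes above, with the tests of steps 3 and 4 counted as small. Under the hypotheses, each district makes at most $L$ tests, for a known integer $L=O(\lambda)$.

Give the districts independent uniform delays in $[D]$, where $D=\ell L$. A district with delay $j$ submits its $i$th test in round $j+i$. The small and large tests of one round are merged as in Section IV. In round $t$, let $a_t$ count the negative small tests and $b_t$ the large tests. Then $s\le1$. Also $U\le\max\{a_t,b_t\}$, because every useful test advances the stream that finishes last. By Proposition 3, a round costs $O(1)$ per submitted test, which proves the first claim.

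For fixed $x$, the test sequence of each district does not depend on the delays. In total, $A^+\le\beta H+O(|x|)$. The total numbers of negative small tests and of large tests are each at most
$$V=\max\{\alpha H,Q/\rho_2\}+O(|x|+G).$$
Thus $a_t$ and $b_t$ are each a sum of independent indicators with total mean at most $V/D$. It follows that
$$\mathbb E\max\{a_t,b_t\}\le \frac VD+2\sqrt{\frac VD}\le(1+\varepsilon)\frac VD+\ell .$$
Summing Proposition 3 over at most $(1+\varepsilon)D$ rounds gives
$$\mathbb E[T]\le(1+\varepsilon)A^++(1+\varepsilon)^2V+O(|x|+\lambda).$$
Now use (4) with $\varepsilon$ small enough. ∎

### D. Proof of Theorem 2(ii)

Let $\tau=\Phi(H,Q/\rho)$. The lower bound follows from (i).

For the upper bound, take an admissible probing scheme of mean cost at most $Q+1$. For each family $f$, run an independent copy that probes only family $f$ and simulates the other families from their laws. Keep its output for family $f$. Together, these copies have the same mean cost and the same mean number of wrong families as the original. Draw all their seeds in advance.

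Let $Q_f\le M$ be the cost of copy $f$, and put
$$I_f=\log\frac1{P_f(X_f)},\qquad W_f=I_f+\frac{Q_f}{\rho}+|X_f|.$$
These variables are independent across families, and $\sum_f\mathbb EW_f\le2\tau$ eventually. Since $\mathbb P[I_f>\sigma+t]\le2^{-t}/F$, we have
$$
\sum_f\mathbb E[W_f^2]\le2\Big(\sigma+\frac M\rho+k_m\Big)\sum_f\mathbb EW_f+O(1)=o(\tau^2).
$$

In particular, $\max_f\mathbb EW_f=o(\tau)$. For fixed $G$, we can therefore group the families into $G$ districts of mean workload at most $2\tau/G+o(\tau)$, using the true laws as reference laws. By Chebyshev's inequality, w.h.p. every workload is at most $3\tau/G$, and
$$\sum_f I_f\le H+o(\tau),\qquad \sum_f Q_f/\rho\le Q/\rho+o(\tau).$$

On this event, Proposition 5 gives mean cost at most $(1+\eta+3C/G+o(1))\tau$. The complementary event contributes $o(\tau)$ by the Cauchy–Schwarz inequality, because the total workload has second moment $O(\tau^2)$. Let $G\to\infty$ and then $\eta\to0$. ∎

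## Appendix E. Proof of Theorem 3

Write $k=k_f$ and $m=k_m$. In each part, let $\tau=\Phi(H,N)$ denote the claimed threshold. The formula $\varphi(j)=\prod_{i=0}^{m-1}\big(1-\frac{j}{M-i}\big)_+$ gives
$$(M-m)(1-k^{-1/m})\le r\le\lceil M(1-k^{-1/m})\rceil .$$
So $r\to\infty$, and $r\sim M$ if $m$ is bounded.

We also have $\varphi(j)=\prod_{i=0}^{j-1}\big(1-\frac{m}{M-i}\big)_+$, so $\varphi(j)^{1/j}$ is nonincreasing. Fix a small $\varepsilon>0$, and put $r^+=\min\{M,\lceil(1+\varepsilon)r\rceil\}$ and $r^-=\lfloor(1-\varepsilon)(r-1)\rfloor$. Then
$$
\varphi(r^+)\le k^{-1-\varepsilon},\qquad\varphi(r^-)\ge k^{-1+\varepsilon}.\tag{8}
$$

### A. Achievability

Following [1], [4], we use representatives, namely the first $r^+$ members of each family. By (8), w.h.p. every infected family has an infected representative.

**Part (i).** Suppose first that $r^+\le\varepsilon\rho$. Treat the representatives of a family as one item. Apply Theorem 1 to the $k$-subsets of these $F$ items, with pool size $\lfloor\rho/r^+\rfloor\ge(1-\varepsilon)\rho/r^+$. Since $k+\log F=o(H)$, w.h.p. $(1+O(\varepsilon))\tau$ tests suffice.

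If $r^+>\varepsilon\rho$, list all representatives family by family and test consecutive pools of size $\rho$. Retest each positive pool one family at a time. The total is at most
$$\frac{r^+F}{\rho}+1+k\Big(\frac{r^+}{\rho}+2\Big)\Big(\frac1\varepsilon+2\Big)=(1+o(1))\frac{r^+F}{\rho}\le(1+O(\varepsilon))\tau .$$

**Part (ii).** Split the families into $G$ nearly equal districts. In each family, probe the representatives, and probe all other members if a representative is infected. Under the reference law, let each family be infected independently with probability $k/F$, with a uniform set of $m$ infections.

If district $g$ contains $k_g$ infected families, then
$$I_g\le\frac{k_g}{k}H+O(k),\qquad Q_g\le r^+\lceil F/G\rceil+k_gM .$$
Moreover, $\sum I_g\le H+O(k)$, $\sum Q_g\le r^+F+kM$, and $km=o(H)$. For fixed $G$, w.h.p. all $k_g\le2k/G$, so all workloads are $O(\tau/G)$.

Apply Proposition 5, letting $\varepsilon,\eta\to0$ and $G\to\infty$ at suitably slow rates. We obtain an event $\Omega$ of probability $1-o(1)$ on which the scheme is correct, with $\mathbb E[T\mathbf 1_\Omega]\le(1+o(1))\tau$. The converse below gives $\mathbb E[(\tau-T)_+\mathbf 1_\Omega]=o(\tau)$. Hence $\mathbb E[(T-\tau)_+\mathbf 1_\Omega]=o(\tau)$, and $T\le(1+o(1))\tau$ w.h.p.

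### B. Converse

Simulate the scheme by probes as in (7). In part (i), reveal a whole family for free as soon as an infection is found in it. This replaces $|X|$ in (7) by $k$. In both parts we get
$$
T^-\ge\frac{\text{number of probes}}{\rho}-o(H).\tag{9}
$$

Members of a family are exchangeable, so we may generate the instance as follows. Each infected family receives an independent uniform binary word of length $M$ and weight $m$. Its $j$th probe is answered by the $j$th letter. Unused letters are assigned to the unprobed members, in index order, when the family is revealed or the scheme stops.

**Healthy families.** We show that, with probability $1-o(1)$, the scheme either errs or makes more than $(1-3\varepsilon)rF$ probes in healthy families.

Call an infected family *late* if its word begins with $r^-$ zeros. By (8), the number $k'$ of late families tends to infinity in probability. Condition on the seed and on the other infected families and their words. The late families then form a uniform $k'$-subset of the remaining $F'\ge F-k$ families.

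Say that one of these $F'$ families is *inspected* when it receives probe number $r^-+1$ or is declared infected. Before inspection, its answers are all negative whether or not it is late. So the next family inspected depends only on the families already inspected, and the late families occupy uniformly random positions in the inspection order.

A correct run inspects all late families. If it makes at most $(1-3\varepsilon)rF$ probes in healthy families, then for large $n$ it inspects at most
$$\frac{(1-3\varepsilon)rF}{r^-+1}+k\le(1-\varepsilon)F'$$
families. All late families are among the first $(1-\varepsilon)F'$ with conditional probability at most $(1-\varepsilon)^{k'}$, which tends to zero in probability.

**Infected families.** This step is needed only in part (ii). By passing to subsequences, we may assume that $m$ is bounded or tends to infinity. If $m$ is bounded, then $kM=o(rF)$ and nothing further is required.

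Let $m\to\infty$. Since $m=o(M)$, w.h.p. all but $\varepsilon k/2$ words contain both letters among their last $\lfloor\varepsilon M\rfloor$ positions. Suppose that at most $(1-2\varepsilon)kM$ probes fall in infected families. Then at least $\varepsilon k$ of these families have at least $\varepsilon M$ unprobed members. Hence at least $\varepsilon k/2$ unprobed parts contain both letters.

Given the seed, $\mathcal D$ and all answers, the unprobed parts are independent and uniform subject to their weights. The output is therefore correct with conditional probability at most $2^{-\varepsilon k/2}$.

Combining the two steps with (9), we find that outside an event of probability $o(1)$, a correct run has $T^-\ge(1-4\varepsilon)N-o(H)$. The required output is uniform on $2^H$ values. By Proposition 1(iii) with $\gamma=\varepsilon\tau$, success within $(1-6\varepsilon)\tau$ tests has probability $o(1)$. ∎
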